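# How many self-normalizing models can one dataset have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-linear model is self-normalized if its scores sum to one in every context. This constraint involves no labels, so it is natural to ask how much it leaves for the labels to decide. We show that unless the contexts lie on a bounded number of hyperplanes, only finitely many weight matrices are exactly self-normalizing. With $k$ classes and $d\ge2$ features there are at most $(4k)^{dk}$ of them, and one explicit set of contexts has at least $(k/3d)^{dk}$. For fixed $d$, the capacity of exact self-normalization is therefore $\log_2k+O(1)$ bits per weight. The same proof improves the Evertse–Zannier bound for $k$-term unit equations in function fields. In rank $r\ge k$ it replaces roughly $(k^2/2)^r$ by $(16k)^r$, and the new exponent of $k$ is optimal.

## 1 Introduction

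This paper counts the weight matrices for which a log-linear model needs no normalizer.

Normalizing over a large vocabulary is expensive. One remedy is to train the model so that its normalizer can be ignored (Devlin et al., 2014). Andreas and Klein (2015) began the theory of this technique. They fixed the weights and observed that the contexts with normalizer one lie on the boundary of a convex region. They then bounded the normalization error near that surface and on unseen data. Andreas et al. (2015) bounded the resulting loss in likelihood, and Ma and Collins (2018) proved consistency of binary noise-contrastive estimation under the assumption that the true model is exactly self-normalized.

A learner is in the opposite position from the one in that first observation: the contexts are fixed and the weights must be chosen. Normalizability guarantees one admissible choice. To fit labels we need many, and we know of no work that asks how many a general set of contexts provides.

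Two lines of mathematics come close. The first studies polynomials with $k$ positive terms that equal one on the line $s+t=1$. D'Angelo et al. (2003) showed that their degree is at most $2k-3$. Bik and Marigliano (2025) and Améndola et al. (2025) study their classification and enumeration as statistical models. In our terms, this work concerns integer weights on one plane curve, where the degree bound already gives an upper bound of the right order.

The second counts solutions of $k$-term linear equations in a multiplicative group of functions of rank $r$. Building on Bombieri et al. (2001) and Zannier (2004), Evertse and Zannier (2008) treat the exponents as continuous unknowns, show that solutions are isolated, and apply Bézout's theorem to a Wronskian of degree $\binom{k+1}{2}$. Their bound, about $\binom{k+1}{2}^r$, is the best we know of for general $k$. Since a model has $r=dk$ weights, it suggests a count of order $k^{2dk}$. We adopt their first two steps but replace the Wronskian, and find that the right order is $k^{dk}$.

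We take up two questions in turn. How much freedom can normalization leave? And does any dataset leave that much? We then give consequences for training, for unit equations and for neural networks. Full proofs are in the appendices.

## 2 Preliminaries

There are $k$ classes, and a context is a vector $x\in\mathbb R^d$. Class $y$ has a weight vector $\theta_y\in\mathbb R^d$ and a bias $\log c_y$, with $c_y>0$:

$$p(y|x)=\frac{c_y\exp\{\theta_y^\top x\}}{Z(x;\boldsymbol\theta,c)},\qquad Z(x;\boldsymbol\theta,c)=\sum_{y=1}^kc_y\exp\{\theta_y^\top x\}.\tag{1}$$

A constant feature, if there is one, has been absorbed into $c$. Our upper bounds also cover models without biases, where $c_y=1$.

**Definition 1.** A weight matrix $\boldsymbol\theta$ is *normalizing* for $\mathcal X\subseteq\mathbb R^d$ if some $c$ gives $Z(x;\boldsymbol\theta,c)=1$ for all $x\in\mathcal X$. We write $\Theta_k(\mathcal X)$ for the set of these matrices.

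Once $\boldsymbol\theta$ is fixed, the conditions on $c$ are linear, so the difficulty lies in the weights.

For a running example, take the curve $e^{x_1}+e^{x_2}=1$. Up to a linear change of coordinates, it is the curve in Figure 1 of Andreas and Klein (2015). Writing $x=(\log(1-t),\log t)$, the identity

$$(1-t)^3+3t(1-t)+t^3=1$$

shows that the weights $(3,0),(1,1),(0,3)$ are normalizing for it.

Flat sets can behave differently. If $x_1\in\{0,1\}$ throughout $\mathcal X$, then any two positive distributions $\pi,\pi'$ give a normalized model with scores $\pi_y(\pi'_y/\pi_y)^{x_1}$. So $\Theta_k(\mathcal X)$ contains a continuum, and a finiteness theorem needs some hypothesis.

**Definition 2.** A set is *diffuse* if no finite union of affine hyperplanes contains it. Let $M(k,d)$ be the supremum of $|\Theta_k(\mathcal X)|$ over diffuse $\mathcal X\subseteq\mathbb R^d$.

The running example is diffuse. So is the support of any distribution under which every hyperplane has probability zero.

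## 3 How much freedom can normalization leave?

**Theorem 1.** *For all $k,d\ge1$ there is an integer $h(k,d)$ with the following property. If $\mathcal X\subseteq\mathbb R^d$ cannot be covered by $h(k,d)$ hyperplanes, and in particular if $\mathcal X$ is diffuse, then*

$$|\Theta_k(\mathcal X)|\le\big((d+2)^2k^d\big)^k.\tag{2}$$

No bound on the weights or the contexts is assumed, and $\mathcal X$ need not have any regularity. For instance, it may be any finite set of more than $d\,h(k,d)$ points in general position.

*Proof sketch.* The contexts normalized by all the models under consideration include an analytic curve $x(t)$ that lies in no hyperplane. Along it the scores $p_y$ satisfy $p_y'=(\theta_y^\top x')p_y$. Differentiating $\sum_yp_y=1$ a total of $j$ times gives an equation that is linear in the scores and has degree at most $j$ in the weights. Because positive scores cannot cancel, each normalizing $\boldsymbol\theta$ is isolated in this infinite system.

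We would like to apply Bézout's theorem to just the first $k(d+1)$ or so equations, which have low degree. However, those equations need not isolate the solutions. We show that each solution nevertheless attracts a root of a generic perturbation of the truncated system. Counting the perturbed roots gives (2).

## 4 Does any dataset leave that much?

Put $\lambda_1=-1$ and $\lambda_2=0$. Choose positive $\lambda_3,\dots,\lambda_d$ such that $1,\lambda_3,\dots,\lambda_d$ are linearly independent over $\mathbb Q$. Define

$$\mathcal C_d=\big\{(\log|t+\lambda_1|,\dots,\log|t+\lambda_d|):0<t<1\big\}.$$

Thus $\mathcal C_2$ is the running example.

**Theorem 2.** *For $k,d\ge2$, the curve $\mathcal C_d$ is diffuse and*

$$|\Theta_k(\mathcal C_d)|\ge\left(\frac{k^d}{4e^d(d-1)!}\right)^k.\tag{3}$$

*Proof sketch.* On $\mathcal C_d$, nonnegative integer weights give scores that are polynomials in $t$, with leading coefficients of either sign. Start from a score of degree $k-1$, and repeatedly add a class that cancels the leading term of the sum. At degree $j$ there are on the order of $j^{d-1}$ ways to do so. The process ends at a constant, which is positive because all the scores are.

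For $d\ge2$ we have $(d+2)^2\le4^d$ and $4e^d(d-1)!\le(3d)^d$. The two theorems therefore give

$$\left(\frac k{3d}\right)^{dk}\le M(k,d)\le(4k)^{dk}.\tag{4}$$

In other words, diffuse contexts determine a finite list of weight matrices before any label is seen. Naming an entry takes at most $\log_2k+2$ bits per weight, and can take $\log_2k-\log_2(3d)$ or more. For fixed $d$ this determines $\log M(k,d)=dk\log k+O(k)$.

## 5 Applications

Andreas and Klein propose normalizing only a small random subset of the training contexts. In the exact setting, a standard dimension argument (see Sontag, 2002) shows that a small subset already confines the weights to the finite list.

**Proposition 3.** *Let $X=\phi(U)$, where $\phi$ is real analytic on a connected open subset of $\mathbb R^m$ and $U$ has a density there. Suppose the image $\mathcal X$ of $\phi$ lies in no hyperplane. Then $\mathcal X$ is diffuse. Almost surely, every model normalized on $k(d+1)+1$ independent copies of $X$ is normalized on all of $\mathcal X$.*

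The list also governs training with a strong penalty. Write $V(\boldsymbol\theta,c)=\mathbb E(\log Z(X;\boldsymbol\theta,c))^2$.

**Proposition 4.** *Suppose $X$ has compact diffuse support $\mathcal X$, and restrict all weights and biases to $[-B,B]$, with $B\ge\log k$. There are $A,\beta>0$, depending only on $k$, $B$ and the law of $X$, such that*

$$\operatorname{dist}(\boldsymbol\theta,\Theta_k(\mathcal X))\le A\,V(\boldsymbol\theta,c)^\beta.$$

*Hence for any bounded data term $l$, maximizers of $l-\alpha V$ have weights within $O(\alpha^{-\beta})$ of the finite set $\Theta_k(\mathcal X)$.*

This covers both the normalized and the unnormalized log-likelihood. We do not estimate $A$ or $\beta$, so the proposition describes the limit $\alpha\to\infty$ and makes no prediction at the tolerances used in practice.

Our last application is algebraic. A solution of a linear equation is *non-degenerate* if no nonempty subsum of the left side vanishes.

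**Theorem 5.** *Let $\Omega$ be an algebraically closed field of characteristic zero, $K$ an extension field, and $a_1,\dots,a_k\in K^*$. Let $\Gamma$ be a group with $(\Omega^*)^k\subseteq\Gamma\subseteq(K^*)^k$ such that $\Gamma/(\Omega^*)^k$ has finite rank $r$. Then the non-degenerate solutions $z\in\Gamma$ of $a_1z_1+\dots+a_kz_k=1$ lie in at most*

$$k^r\big(\lceil r/k\rceil+2\big)^{2k}\tag{5}$$

*cosets of $(\Omega^*)^k$.*

Evertse and Zannier (2008) prove this with $\sum_{i=2}^{k+1}\binom i2^r-k+1$ in place of (5). Their bound remains better when $r$ is much smaller than $k$. For $r\ge k$, (5) is at most $(16k)^r$. The models of Theorem 2 are non-degenerate solutions in $\mathbb C(t)$ with $r=dk$, and they lie in distinct cosets. So no bound of the form $(Ck^{1-\varepsilon})^r$ can hold in this range.

## 6 Relation to neural networks

Suppose the body of a network is frozen and its output layer is retrained to self-normalize. If the inputs have a density and the layers are analytic, as with tanh units and softmax attention, then the final features have the form required by Proposition 3, after we pass to their affine hull. The exactly normalized output layers then obey (2), with $d$ the dimension of that hull, whatever the depth of the body. If the body is trained too, the contexts move and the list moves with them. With the body frozen, only the biases can vary continuously.

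## 7 Conclusion

On diffuse contexts, exact self-normalization reduces the choice of weights to a finite list. For fixed $d$, the longest such list has length $k^{dk}e^{O(k)}$. The dependence on $d$ remains open: the lower bound in (4) is vacuous for $k\le3d$. It would also be useful to have good estimates for $h(k,d)$ and for the constants in Proposition 4.

## A The upper bound

Theorems 1 and 5 both follow from one algebraic statement. Let $K$ be a field of characteristic zero with a derivation $D$ whose field of constants $\Omega$ is algebraically closed. For $y=1,\dots,k$ let

$$\ell_y(u)=\ell_{y0}+\sum_{i=1}^ru_i\ell_{yi},\qquad\ell_{yi}\in K.$$

Assume that the vectors $(\ell_{1i},\dots,\ell_{ki})$, for $1\le i\le r$, are linearly independent over $\Omega$. Call $a\in\Omega^r$ *admissible* if there are $q_1,\dots,q_k\in K$, with no vanishing nonempty subsum, such that

$$Dq_y=\ell_y(a)q_y\quad\text{for all }y,\qquad\sum_yq_y=1.$$

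**Theorem 6.** *There are at most $k^r(\lceil r/k\rceil+2)^{2k}$ admissible vectors.*

Besides basic commutative algebra (Eisenbud, 1995), we use four standard facts.

* **(F1)** In a $\mathbb Q$-algebra with a derivation $D$, a prime minimal over a $D$-stable ideal is $D$-stable (Kolchin, 1973).
* **(F2)** If $L\supseteq K$ is a differential field extension with constants $C$, then $K$ and $C$ are linearly disjoint over $\Omega$ (Kolchin, 1973).
* **(F3)** Every local subring of a field is dominated by a valuation ring of that field. A valuation ring has at most $m$ extensions to a field extension of degree $m$ (Engler and Prestel, 2005).
* **(F4)** Take $b+r$ polynomial equations in two groups of $b$ and $r$ variables. If the $j$th has degrees at most $(\alpha_j,\beta_j)$ in the two groups, then the number of isolated solutions is at most the coefficient of $s^bv^r$ in $\prod_j(\alpha_js+\beta_jv)$ (Morgan and Sommese, 1987; Fulton, 1998).

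### A.1 The equations

Let $R=K[u_1,\dots,u_r,p_1,\dots,p_k]$ be a polynomial ring. Extend $D$ to it by $Du_i=0$ and $Dp_y=\ell_y(u)p_y$. Put

$$F_j=D^j\Big(\sum_yp_y-1\Big),\qquad I=(F_0,F_1,\dots).$$

By induction, $D^jp_y=H_{yj}p_y$, where $H_{yj}$ is an integer combination of products

$$\prod_sD^{j_s}\ell_y\quad\text{with}\quad\sum_s(j_s+1)=j.\tag{6}$$

In particular, every $F_j$ has degree at most one in $p$.

For admissible $a$, let $\mathfrak p_a=I+(u_1-a_1,\dots,u_r-a_r)$. Evaluation at $(a,q)$ commutes with $D$ and kills $F_0$, so it kills $\mathfrak p_a$. This has two consequences.

First, $\mathfrak p_a$ contains no nonempty subsum of $p_1,\dots,p_k$.

Second, $R/\mathfrak p_a$ is the quotient of $K[p]$ by a consistent system of linear equations. So $\mathfrak p_a$ is prime, and we can fix a nonempty set $S_a\subseteq\{1,\dots,k\}$ of pivot indices such that $R/\mathfrak p_a$ is the polynomial ring $K[p_y:y\notin S_a]$.

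### A.2 Admissible vectors are isolated

This step is a differential-algebraic counterpart of the finiteness lemmas of Zannier (2004) and Evertse and Zannier (2008).

**Lemma 7.** *In the setting of (F2), identify $K\otimes_\Omega C$ with a subring of $L$, and let $KC$ be its fraction field. If $g\in(KC)^*$ and $Dg/g\in K\otimes C$, then $Dg/g\in K$.*

*Proof.* Write $Dg/g=\sum_if_i\otimes\mu_i$ with the $f_i\in K$ linearly independent over $\Omega$. Suppose some $\mu_i\notin\Omega$. It is then transcendental over $\Omega$, so some valuation ring $O$ of $C$ contains $\Omega$ and omits $\mu_i$. Let $\kappa$ be the residue field of $O$. Renumber so that $\mu_1$ has the least valuation, which is negative.

Write $g=P/Q$ with $P,Q\in K\otimes C$. Scaling $P$ and $Q$ separately by elements of $C^*$ does not change $Dg/g$. We may therefore assume that both lie in $K\otimes O$ and have nonzero images in $K\otimes\kappa$. The ring $K\otimes O$ is $D$-stable, and in it

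$$\mu_1^{-1}(Q\,DP-P\,DQ)=PQ\sum_if_i\otimes(\mu_i/\mu_1).$$

In $K\otimes\kappa$ the left side becomes zero, while the right side becomes a product of three nonzero elements. But $K\otimes_\Omega\kappa$ is a domain because $\Omega$ is algebraically closed. This is a contradiction. ∎

**Lemma 8.** *If $a$ is admissible, then $\mathfrak p_a$ is a minimal prime over $I$.*

*Proof.* Let $\mathfrak q\subseteq\mathfrak p_a$ be a prime minimal over $I$. By (F1), $L=\operatorname{Frac}(R/\mathfrak q)$ is a differential field. Its constants $C$ include the images of the $u_i$. We work in $L$, and put $p_0=-1$ and $\ell_0=0$. Then $\sum_{y=0}^kp_y=0$, and no nonempty subsum of $p_1,\dots,p_k$ vanishes.

Write $y\sim y'$ if $\ell_y-\ell_{y'}\in K$. Consider a linear relation $\sum_{y\in J}g_yp_y=0$ over $KC$ with minimal support $J$. Its derivative is the relation $\sum_{y\in J}(Dg_y+\ell_yg_y)p_y=0$, which by minimality is a multiple of the original. Thus $Dg_y/g_y+\ell_y$ is the same for all $y\in J$. Lemma 7, applied to $g_{y'}/g_y$, shows that $J$ lies in one equivalence class.

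Every linear relation is a sum of relations with minimal support. So $\sum_yp_y=0$ holds separately on each class. A class omitting $0$ would give a vanishing subsum, so there is only one class. Hence $\sum_{i\ge1}\ell_{yi}\otimes u_i\in K$ for every $y$.

Let $\psi:C\to\Omega$ be any $\Omega$-linear map that vanishes on $\Omega$. Applying $\mathrm{id}\otimes\psi$ gives $\sum_{i\ge1}\psi(u_i)\ell_{yi}=0$ for every $y$. By the independence assumption, $\psi(u_i)=0$ for all $i$. Thus each $u_i$ equals some $a_i'\in\Omega$ in $L$. Since $u_i-a_i'\in\mathfrak q\subseteq\mathfrak p_a$, we have $a'=a$, and so $\mathfrak q=\mathfrak p_a$. ∎

### A.3 Counting with the first few derivatives

Fix a set $S$ that occurs as some $S_a$. Put $b=|S|$ and $N=r+b$, and define

$$E=\operatorname{Frac}R,\qquad E_S=K\big((p_y)_{y\notin S},F_0,\dots,F_{N-1}\big).$$

The next lemma is the main new step. It applies the deformation to the normal cone (Fulton, 1998) to $I$, and uses the fact that $D$ acts on the deformation. For other Bézout-type theorems in differential fields, see Binyamini (2017).

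**Lemma 9.** *The $r+k$ listed generators of $E_S$ are algebraically independent over $K$. At most $[E:E_S]$ admissible vectors $a$ have $S_a=S$.*

*Proof.* Adjoin a variable $\tau$ with $D\tau=0$, put $w_j=F_j/\tau$, and let

$$\tilde R=R[\tau,w_0,w_1,\dots]\subseteq R[\tau,\tau^{-1}].$$

This is the extended Rees algebra of $I$. It is a finitely generated domain over $K$ of dimension $r+k+1$, and $\tilde R/\tau\tilde R\cong\bigoplus_{m\ge0}I^m/I^{m+1}$. It is $D$-stable, with $Dw_j=w_{j+1}$. Fix $a$ with $S_a=S$.

*Step 1: a prime above $\mathfrak p_a$.* The kernel of

$$\tilde R\to\tilde R/\tau\tilde R\to R/I\to R/\mathfrak p_a$$

is a prime that contains $\tau$ and meets $R$ in $\mathfrak p_a$. Inside it, choose a prime $\mathfrak P$ minimal over $\tau\tilde R$. Since $F_j=\tau w_j$, we have $I\subseteq\mathfrak P\cap R\subseteq\mathfrak p_a$. Lemma 8 gives $\mathfrak P\cap R=\mathfrak p_a$.

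By (F1), $\mathfrak P$ is $D$-stable, and by Krull's principal ideal theorem it has height one. So $L=\operatorname{Frac}(\tilde R/\mathfrak P)$ is a differential field of transcendence degree $r+k$ over $K$. It contains the differential subfield

$$L_0=\operatorname{Frac}(R/\mathfrak p_a)=K(p_y:y\notin S).$$

Over $L_0$ it has transcendence degree $N$, and it is generated by the residues $\bar w_0,\bar w_1,\dots$.

*Step 2: the first $N$ residues are independent.* Suppose $\bar w_j$ is algebraic over $L_0(\bar w_0,\dots,\bar w_{j-1})$. Differentiating its minimal equation gives $\bar w_{j+1}\in L_0(\bar w_0,\dots,\bar w_j)$. That field is then closed under $D$, so it equals $L$. Its transcendence degree over $L_0$ is at most $j$, which forces $j\ge N$. It follows that the tuple

$$z=\big((p_y)_{y\notin S},w_0,\dots,w_{N-1}\big)$$

is algebraically independent over $K$ modulo $\mathfrak P$.

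*Step 3: counting valuations.* Choose a valuation ring $O_a$ of $E(\tau)$ that dominates $\tilde R_{\mathfrak P}$. By Step 2, every nonzero polynomial over $K$ in $z$ is a unit of $O_a$, while $\tau$ is a nonzero nonunit. So a nonzero polynomial in $(\tau,z)$ whose lowest power of $\tau$ is $\tau^m$ equals $\tau^m$ times a unit.

This shows that $(\tau,z)$ is algebraically independent over $K$. Since $K(\tau,z)=E_S(\tau)$, the first claim follows. It also shows that $O_a\cap K(\tau,z)$ is the $\tau$-adic valuation ring $K[\tau,z]_{(\tau)}$, which does not depend on $a$.

Different vectors $a$ give different rings $O_a$, since $O_a$ contains $K$ and its maximal ideal contains every $u_i-a_i$. By (F3), their number is at most $[E(\tau):E_S(\tau)]=[E:E_S]$. ∎

**Lemma 10.** *With $m=\lceil r/k\rceil$, we have $[E:E_S]\le k^r(m+1)^k(m+2)^b$.*

*Proof.* Each $D^j\ell_y$ is an affine function of $u$ with coefficients in $K$. For each $s$, the linear parts of those with $j<s$ span a $K$-space of dimension at most $sk$, and these spaces are nested. Choose a $K$-basis $\xi_1,\dots,\xi_r$ of the linear forms in $u$ such that the $s$th space lies in the span of the $\xi_i$ with $i\le sk$.

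Write $\omega_i=\lceil i/k\rceil$ for every $i\ge1$, and give $\xi_i$ the weight $\omega_i$. Then $D^j\ell_y$ has weighted degree at most $j+1$. By (6), $H_{yj}$ has weighted degree at most $j$.

Adjoin roots $\zeta_i$ with $\zeta_i^{\omega_i}=\xi_i$. The field $E'=K(\zeta,p)$ has degree $\prod_{i\le r}\omega_i$ over $E$. Over the ground field $K(p_y:y\notin S)$, the polynomial $F_j$ has degree at most $1$ in $(p_y)_{y\in S}$ and at most $j$ in $\zeta$.

By Lemma 9, $(F_0,\dots,F_{N-1})$ is a dominant map between affine spaces of dimension $N$. Its geometric generic fibre consists of exactly $[E':E_S]$ points. By (F4), this number is at most the coefficient of $s^b$ in $\prod_{j<N}(s+j)$. All coefficients of that product are nonnegative, so setting $s=k$ gives

$$[E':E_S]\le k^{-b}\prod_{j=0}^{N-1}(k+j)\le k^{N-b}\prod_{i=1}^{k+N-1}\omega_i.$$

The second inequality uses $k+j\le k\,\omega_{k+j}$. Dividing by $[E':E]$,

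$$[E:E_S]\le k^r\prod_{i=r+1}^{r+k+b-1}\omega_i\le k^r(m+1)^k(m+2)^b.\qquad∎$$

*Proof of Theorem 6.* Sum the bounds of Lemmas 9 and 10 over $S$:

$$\sum_b\binom kb\,k^r(m+1)^k(m+2)^b=k^r(m+1)^k(m+3)^k\le k^r(m+2)^{2k}.\qquad∎$$

### A.4 Proof of Theorem 1

We use analytic cell decomposition (van den Dries and Miller, 1994). A set defined by finitely many equations and inequalities built from polynomials and $\exp$ is a finite union of analytic cells. Each cell is analytically diffeomorphic to some $\mathbb R^m$ with $m\ge0$. Fixing an initial segment of the coordinates of a cell gives a cell or the empty set.

Let $M$ exceed the right side of (2) by one. Decompose the set

$$\big\{(\boldsymbol\theta^1,c^1,\dots,\boldsymbol\theta^M,c^M,x):Z(x;\boldsymbol\theta^s,c^s)=1\text{ for all }s\le M\big\},$$

and let $h(k,d)$ be the number of cells.

Suppose that $\mathcal X$ cannot be covered by $h(k,d)$ hyperplanes and has $M$ distinct normalizing matrices. Fix these matrices and their biases. The contexts normalized by all $M$ models form a union of at most $h(k,d)$ cells, and this union contains $\mathcal X$. So one of the cells lies in no hyperplane.

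Parametrize that cell by $\mathbb R^m$. Pass a polynomial curve through the preimages of $d+1$ affinely independent points of the cell. This gives an analytic curve $x:\mathbb R\to\mathbb R^d$ that lies in no hyperplane and on which all $M$ models are normalized. The functions $x_1',\dots,x_d'$ are linearly independent over $\mathbb R$, hence over $\mathbb C$. By analyticity, so are their germs at $0$.

Let $K$ be the field of meromorphic germs at $0$, with $D=d/dt$ and $\Omega=\mathbb C$. Take $r=dk$ and $\ell_y(u)=\sum_iu_{yi}x_i'$. Each of the $M$ matrices is admissible, with $q_y=c_y\exp\{\theta_y^\top x(t)\}$. No subsum vanishes, because every $q_y$ is positive for real $t$. This contradicts Theorem 6. ∎

## B The lower bound

*Proof of Theorem 2.* For real $v\ne0$, the derivative of $v^\top x$ along $\mathcal C_d$ is $\sum_iv_i/(t+\lambda_i)$, a nonzero rational function. So each hyperplane meets the curve in finitely many points, and $\mathcal C_d$ is diffuse.

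For $v\in\mathbb Z_{\ge0}^d$, write $|v|=\sum_iv_i$. On the curve,

$$\exp\{v^\top x\}=P_v(t)=(-1)^{v_1}\prod_i(t+\lambda_i)^{v_i}=(-1)^{v_1}\big(t^{|v|}+(v^\top\lambda)\,t^{|v|-1}+\cdots\big).$$

By the choice of $\lambda$, the numbers $|v|$ and $v^\top\lambda$ together determine $v$.

*Construction.* Begin with $Q=P_v$ for any $v$ with $|v|=k-1$ and $v_1$ even. For $j=k-1,\dots,1$, given $Q$ of degree $j$, choose $v$ with $|v|=j$ such that $P_v$ and $Q$ have opposite leading signs. Add to $Q$ the positive multiple of $P_v$ that cancels its leading term. For $j\ge2$ we require the new $Q$ to have degree exactly $j-1$. This forbids one value of $v^\top\lambda$, and hence at most one $v$.

For $j\ge2$, each parity of $v_1$ offers at least two vectors, except for odd parity when $j=d=2$. In that case we use the single vector $(1,1)$ regardless. If it makes $Q$ constant, we replace the last step by adding $P_0=1$.

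The final $Q$ is a constant and a positive combination of $k$ distinct polynomials $P_v$. These are positive on $(0,1)$, so the constant is positive. Dividing by it gives a normalized model.

*Counting.* Let $T_j=\binom{j+d-1}{d-1}$ be the number of vectors with $|v|=j$. Of these, $T_{j-1}$ have $v_1\ge1$, and the number with $v_1=i$ is nonincreasing in $i$. So each parity of $v_1$ occurs at least $T_{j-1}/2$ times. Allowing for the forbidden vector, step $j$ has at least

$$\frac{T_{j-1}}4\ge\frac{j^{d-1}}{4(d-1)!}$$

choices. This also holds at the exceptional steps, where the bound is below one. It holds for the initial choice with $j=k-1$.

The set of chosen vectors determines the sequence of choices, since the vectors are distinguished by $|v|$ and, in the top degree, by the parity of $v_1$. Each set can be assigned to the classes in $k!$ ways. Hence

$$|\Theta_k(\mathcal C_d)|\ge\frac{k!\,\big((k-1)\,(k-1)!\big)^{d-1}}{\big(4(d-1)!\big)^k}.$$

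Finally, $(k-1)(k-1)!\ge k!/2\ge(k/e)^k$, which gives (3). ∎

## C Proofs of the applications

*Proof of Proposition 3.* The preimage under $\phi$ of a hyperplane is the zero set of a nonzero analytic function, so it has measure zero. Thus $\mathcal X$ is diffuse.

Let $W_0$ be the open set of parameters $(\boldsymbol\theta,c)$ that are not normalized on $\mathcal X$. Let $W_i$ consist of those in $W_0$ that are normalized at $X_1,\dots,X_i$. We claim that, almost surely, $W_i$ is covered by countably many connected analytic submanifolds of $W_0$ of dimension at most $k(d+1)-i$. This is clear for $i=0$.

Fix one point in each manifold of such a cover. At that point, $Z(\phi(\cdot))-1$ is a nonzero analytic function, so almost surely $Z(X_{i+1})\ne1$ there. Hence $Z(X_{i+1};\cdot)-1$ is a nonzero analytic function on each manifold. Its zero set is covered by countably many connected analytic submanifolds of smaller dimension. This proves the claim, and $W_{k(d+1)+1}$ is almost surely empty. ∎

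*Proof of Proposition 4.* Since $X$ is bounded, $V$ is real analytic in $(\boldsymbol\theta,\log c)$. Its zeros are the parameters normalized on $\mathcal X$, so their weights lie in $\Theta_k(\mathcal X)$. The zeros include the uniform model, which lies in the box.

The Łojasiewicz inequality says that, on a compact set, the distance to the nonempty zero set of an analytic function $V$ is at most $A|V|^\beta$ for some $A,\beta>0$ (Bierstone and Milman, 1988). This gives the first claim. Comparing a maximizer with the uniform model gives $\alpha V\le2\sup|l|$, and hence the second. ∎

*Proof of Theorem 5.* Choose $g_1,\dots,g_r\in\Gamma$ such that every element of $\Gamma$ has a positive power in the group generated by them and $(\Omega^*)^k$. It suffices to bound the number of cosets met by any finite set of solutions. So we may assume that $K$ is finitely generated over $\Omega$, and contains those solutions, the $a_y$ and the coordinates $g_{yi}$ of the $g_i$.

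Take a transcendence basis $t_1,\dots,t_s$ and elements $\mu_1,\dots,\mu_s\in\Omega$ that are linearly independent over $\mathbb Q$. Let $D=\sum_i\mu_it_i\,\partial/\partial t_i$, extended to $K$. We check that its constants are $\Omega$. If $D(P/Q)=0$ for coprime nonzero polynomials $P,Q$, then $P$ and $Q$ are eigenvectors of $D$ with the same eigenvalue. Distinct monomials have distinct eigenvalues, so $P/Q\in\Omega$. Constants of the finite extension $K$ are algebraic over the constants of $\Omega(t_1,\dots,t_s)$, so they too lie in $\Omega$.

For a solution $z$, put $q_y=a_yz_y$. The vector $(Dq_y/q_y)_y$ equals $(Da_y/a_y)_y$ plus a rational combination of the $r$ vectors $(Dg_{yi}/g_{yi})_y$. Choose a basis for the $\Omega$-span of these vectors, of size $r'\le r$. Each non-degenerate solution then gives an admissible vector in $\Omega^{r'}$.

Two solutions with the same admissible vector have the same logarithmic derivatives, so they lie in the same coset. Theorem 6 finishes the proof, since (5) is nondecreasing in $r$. ∎

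## References

Carlos Améndola, Viet Duc Nguyen, and Janike Oldekop. 2025. One-dimensional discrete models of maximum likelihood degree one. arXiv:2507.18686.

Jacob Andreas and Dan Klein. 2015. When and why are log-linear models self-normalizing? In *Proceedings of NAACL-HLT*, pages 244–249.

Jacob Andreas, Maxim Rabinovich, Dan Klein, and Michael I. Jordan. 2015. On the accuracy of self-normalized log-linear models. arXiv:1506.04147.

Edward Bierstone and Pierre Milman. 1988. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67.

Arthur Bik and Orlando Marigliano. 2025. Classifying one-dimensional discrete models with maximum likelihood degree one. *Advances in Applied Mathematics*.

Gal Binyamini. 2017. Bezout-type theorems for differential fields. *Compositio Mathematica*, 153. arXiv:1501.03121.

Enrico Bombieri, Julia Mueller, and Umberto Zannier. 2001. Equations in one variable over function fields. *Acta Arithmetica*, 99:27–39.

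John D'Angelo, Šimon Kos, and Emily Riehl. 2003. A sharp bound for the degree of proper monomial mappings between balls. *Journal of Geometric Analysis*, 13.

Jacob Devlin, Rabih Zbib, Zhongqiang Huang, Thomas Lamar, Richard Schwartz, and John Makhoul. 2014. Fast and robust neural network joint models for statistical machine translation. In *Proceedings of ACL*.

Lou van den Dries and Chris Miller. 1994. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85.

David Eisenbud. 1995. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.

Antonio Engler and Alexander Prestel. 2005. *Valued Fields*. Springer.

Jan-Hendrik Evertse and Umberto Zannier. 2008. Linear equations with unknowns from a multiplicative group in a function field. *Acta Arithmetica*, 133. arXiv:math/0401231.

William Fulton. 1998. *Intersection Theory*, second edition. Springer.

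Ellis Kolchin. 1973. *Differential Algebra and Algebraic Groups*. Academic Press.

Zhuang Ma and Michael Collins. 2018. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. In *Proceedings of EMNLP*.

Alexander Morgan and Andrew Sommese. 1987. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, 24.

Eduardo Sontag. 2002. For differential equations with r parameters, 2r+1 experiments are enough for identification. *Journal of Nonlinear Science*, 12.

Umberto Zannier. 2004. On the integer solutions of exponential equations in function fields. *Annales de l'Institut Fourier*, 54.
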